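# The Rank Needed for Additive Error $\ell_p$ Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In entrywise $\ell_p$ low rank approximation with additive error, we are given a matrix $A$ and seek a matrix of small rank whose error is within $\epsilon\|A\|_{F_p}^p$ of the best rank-$k$ error. For fixed $p>2$, Bhaskara, Ruwanpathirana and Wijewardena gave a greedy algorithm with output rank $O(k^2/\epsilon^{1+2/p})$. We ask how far this can be improved. We first show that refitting the columns after each greedy step gives rank $O(k/\epsilon^{1-2/p})$. Our main result is a matching lower bound, under the hypothesis that random AND formulas with polynomially many clauses are hard to refute. It says that no algorithm running in time polynomial in the input size and $1/\epsilon$ can improve the exponent $1-2/p$, even for $k=1$. We also prove two unconditional lower bounds with this exponent. One is for greedy algorithms that use near-optimal directions. The other, for even $p$ and $k=1$, is for sum-of-squares relaxations.

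## 1 Introduction

Low rank approximation with squared error is solved exactly by the singular value decomposition. When large errors in individual entries are especially costly, it is natural to use a higher power. Formally, given $A\in\mathbb R^{d\times n}$ and $p>2$, let
$$Cost(L):=\|A-L\|_{F_p}^p=\sum_{i,j}|A_{ij}-L_{ij}|^p,$$
and let $\mathrm{OPT}_k$ be the least cost of a matrix of rank at most $k$. Known efficient algorithms lose a factor in the cost, in the rank, or in both [Chierichetti et al., 2017, Ban et al., 2019].

In their study of weighted approximation, [Bhaskara et al., 2021] considered the guarantee
$$Cost(L')\le \mathrm{OPT}_k+\epsilon\|A\|_{F_p}^p. \tag{1}$$
Their Theorem 3 attains (1) on every input with an $L'$ of rank $O(k^2/\epsilon^{1+2/p})$. [Woodruff and Yasuda, 2023] made the dependence on $k$ nearly linear and derived a relative error guarantee, with the same power of $\epsilon$. For even $p$, [Anderson et al., 2025, 2026] avoid any increase in rank, but $1/\epsilon$ then appears in the exponent of the running time.

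Hardness results that allow extra rank are known for matrix completion [Hardt et al., 2014, Chawin and Haviv, 2025], where a reduction can leave entries unconstrained. We know of no earlier result showing that efficient algorithms for the unweighted problem (1) need output rank polynomial in $1/\epsilon$.

**Goals.** We aim to find the best power of $1/\epsilon$ in the output rank, among algorithms whose running time is polynomial in the input size and $1/\epsilon$.

### 1.1 Our results

Throughout, $p>2$ is a fixed rational number, and hidden constants may depend on it. Our first result lowers the exponent from $1+2/p$ to $1-2/p$.

**Theorem 1.** *There is a randomized algorithm, running in time polynomial in the input size and $1/\epsilon$, that with high probability outputs a matrix $L'$ of rank $O(k/\epsilon^{1-2/p})$ satisfying (1).*

The matching lower bound uses an average-case assumption. A $K$-AND formula is a list of clauses, each a conjunction of $K$ literals. Its *value* is the largest fraction of clauses that one assignment satisfies. In a *random* formula, all literals are independent and uniform. With $m$ variables and at least $m^2$ clauses, a random formula has value $2^{-K}+o(1)$ with high probability.

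**Random AND hypothesis.** *For every integer $C\ge2$ there is a $K$ such that no randomized polynomial time algorithm, given $K$-AND formulas with $m$ variables and $m^C$ clauses, does both of the following for all large $m$:*

*(a) accepts each formula of value at least $2^{-K/C}$ with probability at least $1/2$;*

*(b) accepts a random formula with probability $o(1)$.*

**Theorem 2.** *Assume the random AND hypothesis, and fix $\delta>0$. Let $k=k(\epsilon)\le\mathrm{poly}(1/\epsilon)$ be an efficiently computable positive integer, for example $k=1$. Then no algorithm running in time polynomial in the input size and $1/\epsilon$ outputs, for every $A$ and $\epsilon$ and with probability $2/3$, a matrix of rank at most $k/\epsilon^{1-2/p-\delta}$ satisfying (1).*

**Remark.** Our hypothesis is a variant of those of [Feige, 2002] and [Alon et al., 2011]. Its threshold is lower than the $2^{-c\sqrt K}$ of the latter, which makes the algorithm's task harder. On the other hand, it allows any polynomial number of clauses, as [Daniely and Shalev-Shwartz, 2016] do for $K$-SAT. We do not know that it follows from those assumptions or from $\mathrm P\ne\mathrm{NP}$. The evidence for it is that sum-of-squares proofs of degree $m^{1/3}$ cannot even certify value below $K^{-O(C)}$ (see Section 3.4).

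Our other two lower bounds need no assumption.

**Theorem 3.** *Fix $\eta\in(0,1)$. For every $k$ and all small enough $\epsilon$, there is a matrix on which both our algorithm and that of [Bhaskara et al., 2021] have a run that needs $\Omega(\eta^2k/\epsilon^{1-2/p})$ rounds to reach (1). Each direction chosen in these rounds maximizes the greedy score up to a factor $1-\eta$.*

**Theorem 4.** *Let $p\ge4$ be even and let $\delta>0$. There are $c>0$ and arbitrarily small $\epsilon$ with a matrix $A$ of size $\mathrm{poly}(1/\epsilon)$ for which the following holds. If $\Gamma$ is the value of the degree-$\epsilon^{-c}$ sum-of-squares relaxation of $\min_{u,v}Cost(uv^T)$, then every matrix of rank at most $1/\epsilon^{1-2/p-\delta}$ has cost greater than $\Gamma+\epsilon\|A\|_{F_p}^p$.*

**Remark.** The exponent has a simple explanation. The loss has $b^{p-2}$ times more curvature at a residual of size $b$ than at a residual of size $1$. Large entries that cannot be fitted therefore act as weights. Among such entries, a signal of size $1$ matters in (1) once $\epsilon\approx b^{-p}$, and then $b^{p-2}\approx\epsilon^{-(1-2/p)}$.

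### 1.2 Notation and overview

We write $q=1-2/p$, and we use $\lesssim$ for inequality up to a factor depending only on $p$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. For a set $\Omega$ of entries, $X_\Omega$ agrees with $X$ on $\Omega$ and is zero elsewhere.

If $k$ is a power of two dividing $N$, then $H_{N,k}$ is the $N\times N$ sign matrix tiled by copies of the $k\times k$ Sylvester–Hadamard matrix. It has rank $k$ and norm $N/\sqrt k$.

Section 2 proves Theorems 1 and 3. Section 3, which can be read independently, proves Theorems 2 and 4.

## 2 Greedy approximation with refitting

**Outline.** We choose directions as [Bhaskara et al., 2021] do. After each choice we refit every column over all the directions found so far, as in the fully corrective method of [Shalev-Shwartz et al., 2011]. Modulo these directions, the difference between the optimum and the current solution has rank at most $k$. This lets us use the uniform convexity of the loss, which gives the improved exponent.

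### 2.1 Approximating one column

Part (a) below is the unweighted case of Lemma 11 of [Bhaskara et al., 2021]. Part (b) is a converse.

**Lemma 5.** *Let $f(x)=\|a-x\|_p^p$. Suppose $f(x)>0$, and put $g=\nabla f(x)$.*

*(a) If $\|z\|_p\le1$, then $f(x)-\min_\theta f(x+\theta z)\gtrsim\langle g,z\rangle^2/f(x)^q$.*

*(b) If $\|z\|_p=1$ and $\Delta=f(x)-f(x+\theta z)>0$ for some $\theta$, then $\langle g,z\rangle^2\gtrsim\Delta^{1+q}$.*

*Proof.* For real $y,h$, Taylor's formula gives
$$|y+h|^p-|y|^p-p|y|^{p-2}yh=p(p-1)h^2\int_0^1(1-s)|y+sh|^{p-2}\,ds.$$
This is $\lesssim|y|^{p-2}h^2+|h|^p$. It is also $\gtrsim|h|^p$, because $|y+sh|\ge|h|/8$ on at least half of $[0,1/2]$. Summing over coordinates and using Hölder's inequality, we get a constant $\kappa\ge p$ such that, for all vectors $h$,
$$\kappa^{-1}\|h\|_p^p\le f(x+h)-f(x)-\langle g,h\rangle\le\kappa\left(f(x)^q\|h\|_p^2+\|h\|_p^p\right). \tag{2}$$

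For (a), take $\theta=-\langle g,z\rangle/(4\kappa f(x)^q)$. Since $|\langle g,z\rangle|\le pf(x)^{1-1/p}$, we have $|\theta|\le f(x)^{1/p}$. With $h=\theta z$, the right side of (2) is then at most $2\kappa f(x)^q\theta^2$. So $f$ decreases by at least $\langle g,z\rangle^2/(8\kappa f(x)^q)$.

For (b), the left side of (2) gives
$$\Delta\le|\theta||\langle g,z\rangle|-|\theta|^p/\kappa\lesssim|\langle g,z\rangle|^{p/(p-1)}.$$
Now raise both sides to the power $1+q=2(p-1)/p$. □

### 2.2 The algorithm and its convergence

Let $f_j(x)=\|a_j-x\|_p^p$, where $a_j$ is column $j$ of $A$. Given current columns $x_j$ with gradients $g_j=\nabla f_j(x_j)$, the *greedy score* of a direction $z$ is
$$\Psi(z)=\sum_{j:\,f_j(x_j)>0}\frac{\langle g_j,z\rangle^2}{f_j(x_j)^q}.$$
Maximizing $\Psi$ over $\|z\|_p=1$ is a $p\to2$ norm computation. It can be done within a constant factor in randomized polynomial time [Nesterov, 1998]; see Theorem 12 of [Bhaskara et al., 2021].

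**Algorithm 1** Greedy approximation with refitting

1. Set $Z=\{0\}$ and $X=0$.
2. Repeat $O(k\epsilon^{-q})$ times:
   - Find $z$ with $\|z\|_p=1$ that maximizes $\Psi$ within a constant factor.
   - Replace $Z$ by $Z+\mathrm{span}(z)$.
   - Replace each column $x_j$ by the minimizer of $f_j$ over $Z$.
3. Return $X$.

To avoid losing a second factor of $k$, we use Löwner–John weights, as [Woodruff and Yasuda, 2023] do. We need them in the following form.

**Lemma 6** ([Kiefer and Wolfowitz, 1960])**.** *Suppose finitely many vectors $u_j$ span a space of dimension at most $k$. Then there is a probability vector $\lambda$ such that each $u_j$ can be written as $\sum_i\lambda_ic_{ji}u_i$ with $\sum_i\lambda_ic_{ji}^2\le k$.*

Their theorem gives $\lambda$ such that $V=\sum_i\lambda_iu_iu_i^T$ is invertible on the span and $u_j^TV^{-1}u_j\le k$ for all $j$. The form above follows by taking $c_{ji}=u_i^TV^{-1}u_j$.

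**Lemma 7.** *If $\Delta=Cost(X)-\mathrm{OPT}_k>0$ at the start of a round, then the round decreases the cost by*
$$D\gtrsim\frac{\Delta^{1+q}}{k\,Cost(X)^q}.$$

*Proof.* Let $L$ be an optimal matrix of rank at most $k$, with columns $L_j$. Put $F_j=f_j(x_j)$ and $\Delta_j=F_j-f_j(L_j)$. All sums below are over the columns with $\Delta_j>0$. For these columns, let
$$u_j=(L_j-x_j)/\|L_j-x_j\|_p.$$

Since $x_j\in Z$, the images of the $u_j$ in $\mathbb R^d/Z$ span at most $k$ dimensions. Applying Lemma 6 to these images gives
$$u_j=\sum_i\lambda_ic_{ji}u_i+2\sqrt k\,w_j\qquad\text{with }w_j\in Z.$$
We have $\sum_i\lambda_i|c_{ji}|\le\sqrt k$, so $\|w_j\|_p\le1$. By Lemma 5(b) and Cauchy–Schwarz,
$$\Delta_j^{1+q}\lesssim\langle g_j,u_j\rangle^2\le2k\sum_i\lambda_i\langle g_j,u_i\rangle^2+8k\langle g_j,w_j\rangle^2.$$
Dividing by $F_j^q$ and summing gives
$$\sum_j\frac{\Delta_j^{1+q}}{F_j^q}\lesssim k\max_{\|u\|_p=1}\Psi(u)+k\sum_j\frac{\langle g_j,w_j\rangle^2}{F_j^q}\lesssim kD.$$
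The last step is Lemma 5(a). The refit is at least as good as moving every column along $z$, and at least as good as moving each column $j$ along $w_j$.

Finally, Hölder's inequality gives
$$\Delta^{1+q}\le\Big(\sum_j\Delta_j\Big)^{1+q}\le\Big(\sum_j\frac{\Delta_j^{1+q}}{F_j^q}\Big)\Big(\sum_jF_j\Big)^q,$$
and $\sum_jF_j\le Cost(X)$. □

*Proof of Theorem 1.* Let $\rho=\Delta/\|A\|_{F_p}^p\le1$. By Lemma 7, each round lowers a positive $\rho$ by $\Omega(\rho^{1+q}/k)$. So $O(k2^{iq})$ rounds take $\rho$ from $2^{-i}$ to $2^{-i-1}$. Summing over $i\le\log_2(1/\epsilon)$ gives $O(k\epsilon^{-q})$ rounds.

The refits are convex problems and need not be solved exactly. It suffices to solve them within a small constant times $\epsilon^{1+q}\|A\|_{F_p}^p/k$, keeping the old $X$ if it is better. This takes polynomial time. □

**Remark.** Suppose we start instead from the rank-$k$ truncated SVD and its column space. The initial cost is at most $(nd)^{p/2-1}\mathrm{OPT}_k$. Lemma 7 then gives cost $(1+\epsilon)\mathrm{OPT}_k$ at rank $O(k\log(nd)+k\epsilon^{-q})$. This guarantee implies (1), so under the hypothesis of Theorem 2 the exponent $q$ is also optimal for relative error. The logarithm does not affect this conclusion, because our hard matrices have size $\mathrm{poly}(1/\epsilon)$.

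### 2.3 A tight example for the greedy algorithm

*Proof of Theorem 3.* Rounding $k$ down, we may assume it is a power of two. Define $b$ by $\epsilon=1/(2(1+b^p))$, and let $d$ be the largest power of two that is at most $\eta^2kb^{2p-2}/16$. For small $\epsilon$ we have $d\ge k$. Let
$$A=\begin{pmatrix}H_{d,k}\\ b\,H_{d,d}\end{pmatrix},$$
and let $h_j$ be column $j$ of $H_{d,d}$. Fitting the top block shows that $\mathrm{OPT}_k\le\|A\|_{F_p}^p-d^2$. Also $\epsilon\|A\|_{F_p}^p=d^2/2$.

In round $t$, choose $z=(0;h_t)/d^{1/p}$. The $h_j$ are orthogonal, so only column $t$ has a nonzero derivative along $z$. After $t$ rounds of either algorithm, we therefore have $x_j=(0;bh_j)$ for $j\le t$ and $x_j=0$ for $j>t$. Every gradient is then orthogonal to $Z$, so neither refitting nor the rescaling step of the original algorithm changes anything. Each round saves $db^p$, so reaching (1) takes at least $d/(2b^p)=\Omega(\eta^2k\epsilon^{-q})$ rounds.

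It remains to check the scores after $t\le d/(2b^p)$ rounds. Measure $\Psi$ in units of $p^2d/(1+b^p)^q$. Our next direction has score $b^{2p-2}$.

Any $z=(z';z'')$ with $\|z\|_p=1$ has $\|z'\|_2^2,\|z''\|_2^2\le d^q$. By the operator norms of the two blocks, the columns $j>t$ contribute at most $(\sqrt{d/k}+b^{p-1})^2$ to its score. Any $k$ consecutive columns of $H_{d,k}$ are orthogonal, so the columns $j\le t$ contribute at most $(1+b^p)^q\lceil t/k\rceil=O(b^{2p-4})$. The total is at most
$$\big((1+\eta/4)^2+O(b^{-2})\big)b^{2p-2}\le(1+\eta)b^{2p-2}$$
when $\epsilon$ is small enough. □

## 3 Lower bound for all efficient algorithms

**Outline.** We start from the rank-$k$ matrix $H_{N,k}$ and overwrite a set $\Omega$ of entries with large random signs. If a large rectangle avoids $\Omega$, then fitting that rectangle gives a good rank-$k$ solution.

We build $\Omega$ from a formula so that such a rectangle exists when the formula has high value. For a random formula, we show that a low rank matrix correlated with $H_{N,k}$ must have substantial mass on $\Omega$, where the loss is sharply curved.

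### 3.1 Low rank matrices on a random collision pattern

Let $x_1,\dots,x_N,y_1,\dots,y_N$ be strings in $[M]^T$. Their *collision pattern* is
$$\Omega=\{(i,j):x_i(s)=y_j(s)\text{ for some }s\in[T]\}.$$
Fix a rank $r$ and a number $\beta\in(0,1)$, and suppose that
$$T\ge512\ln(4r/\beta),\qquad N\ge36TMr^2/\beta. \tag{3}$$

A *test* is a family $\Phi=(\Phi_{s,\ell})_{s\in[T],\ell\in[M]}$ of symmetric $r\times r$ matrices of norm at most $1$. Let $\bar\Phi$ be the average of its $TM$ matrices, and define
$$S_\Phi(x)=\frac1T\sum_s\Phi_{s,x(s)}-\bar\Phi.$$
Note that $\|S_\Phi(x)\|\le2$. Call the strings *good* if, for every test, $\|S_\Phi\|$ exceeds $1/2$ on at most $\beta N$ of the $x_i$ and at most $\beta N$ of the $y_j$.

**Lemma 8.** *Under (3), independent uniform strings are good with probability at least $1-2e^{-\beta N/12}$.*

*Proof.* The matrix Hoeffding inequality [Tropp, 2012, Theorem 1.3] applies to a sum of $T$ independent, centered, symmetric $r\times r$ matrices of norm at most $2$. It says that the norm of the sum exceeds $h$ with probability at most $2re^{-h^2/(32T)}$. So for a fixed test and a uniform $x$,
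$$\Pr[\|S_\Phi(x)\|>1/4]\le2re^{-T/512}\le\beta/2.$$
By the Chernoff bound, this event occurs for more than $\beta N$ of the $x_i$ with probability at most $e^{-\beta N/6}$. The same holds for the $y_j$.

The unit ball of symmetric $r\times r$ matrices has a $1/8$-net of size at most $17^{r^2}$. Rounding a test to this net moves each $S_\Phi(x)$ by at most $1/4$. There are at most $17^{TMr^2}\le e^{\beta N/12}$ rounded tests, and a union bound finishes the proof. □

The next lemma is the main step. The idea behind it is familiar from lower bounds for quantum random access codes [Nayak, 1999]: a vector in $r$ dimensions says little about a typical one of $T\gg\log r$ independent symbols.

**Lemma 9.** *Suppose the strings are good. Let $Y\in\mathbb R^{N\times N}$ have rank at most $r$, and suppose each of its rows and columns has squared Euclidean norm at most $\Theta$. Then*
$$\|Y\|_*\le2\sqrt{Mr}\,\|Y_\Omega\|_F+4\sqrt{r\beta N\Theta}.$$

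*Proof.* Put $\nu=\|Y\|_*$ and $\zeta=\sqrt{r\beta N\Theta}$. Take an SVD $Y=U\Sigma V^T$ with $\Sigma$ of size $r\times r$. Let $u_i$ and $v_j$ be the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$. Then
$$Y_{ij}=\langle u_i,v_j\rangle,\qquad\sum_iu_iu_i^T=\sum_jv_jv_j^T=\Sigma,\qquad\operatorname{tr}\Sigma=\nu.$$
Let $E$ be a set of at most $\beta N$ rows, and let $U[E]$ and $Y[E]$ be the corresponding submatrices. Then
$$\sum_{i\in E}\|u_i\|_2^2=\langle U[E],U[E]\Sigma\rangle\le\sqrt r\,\|Y[E]\|_F\le\zeta. \tag{4}$$
The same bound holds for columns.

Define
$$P_{s,\ell}=\sum_{i:\,x_i(s)=\ell}u_iu_i^T,\qquad R_{s,\ell}=\sum_{j:\,y_j(s)=\ell}v_jv_j^T.$$
By duality, there is a test with $\langle\Phi_{s,\ell},P_{s,\ell}-R_{s,\ell}\rangle=\|P_{s,\ell}-R_{s,\ell}\|_*$ for all $s,\ell$. For this test,
$$\frac1T\sum_{s,\ell}\|P_{s,\ell}-R_{s,\ell}\|_*=\sum_iu_i^TS_\Phi(x_i)u_i-\sum_jv_j^TS_\Phi(y_j)v_j.$$
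The terms involving $\bar\Phi$ cancel here, since both equal $\langle\bar\Phi,\Sigma\rangle$. By goodness and (4), each sum on the right has absolute value at most $\nu/2+2\zeta$. So we can fix an $s$, which we drop from the notation, with
$$\sum_\ell\|P_\ell-R_\ell\|_*\le\nu+4\zeta.$$

Let $Y_\ell$ be the block of $Y$ on the rows with $x_i(s)=\ell$ and the columns with $y_j(s)=\ell$. These blocks are disjoint and lie in $\Omega$. Moreover,
$$\|Y_\ell\|_F^2=\operatorname{tr}(P_\ell R_\ell)=\|P_\ell^{1/2}R_\ell^{1/2}\|_F^2.$$
For positive semidefinite $P,R$, the inequality of [Powers and Størmer, 1970] states that $\|P^{1/2}-R^{1/2}\|_F^2\le\|P-R\|_*$. Expanding its left side gives
$$\operatorname{tr}P_\ell+\operatorname{tr}R_\ell-\|P_\ell-R_\ell\|_*\le2\operatorname{tr}(P_\ell^{1/2}R_\ell^{1/2})\le2\sqrt r\,\|Y_\ell\|_F.$$
Summing over $\ell\in[M]$ and using Cauchy–Schwarz, we get $\nu-4\zeta\le2\sqrt{Mr}\,\|Y_\Omega\|_F$. □

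An algorithm's output need not have bounded rows and columns. We remove this restriction by matrix scaling, a device used for other rank bounds by [Forster, 2002] and [Barak et al., 2011].

**Lemma 10.** *Suppose the strings are good, and let $X$ have rank at most $r$. By zeroing at most $144r\beta N$ rows and at most $144r\beta N$ columns of $X$, we can obtain a matrix $X'$ with*
$$\|X'\|_*\le3\sqrt{Mr}\,\|X_\Omega\|_F.$$

*Proof.* Take any $Q>\|X_\Omega\|_F$ and set $\Theta=MQ^2/(16\beta N)$. Over $\alpha,\alpha'\in(0,1]^N$, minimize
$$\sum_{i,j}\alpha_i\alpha'_jX_{ij}^2+\Theta\sum_i\ln\frac1{\alpha_i}+\Theta\sum_j\ln\frac1{\alpha'_j}.$$
The minimum is attained, because the objective tends to infinity as any coordinate tends to zero. At a minimizer, let $Y_{ij}=\sqrt{\alpha_i\alpha'_j}\,X_{ij}$.

The optimality condition for $\alpha_i$ says that row $i$ of $Y$ has squared norm at most $\Theta$, with equality if $\alpha_i<1$. The same holds for columns. Also $Y$ has rank at most $r$ and $\|Y_\Omega\|_F\le Q$. So Lemma 9 gives $\|Y\|_*\le3\sqrt{Mr}\,Q$.

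The number of rows with $\alpha_i<1$ is thus at most
$$\|Y\|_F^2/\Theta\le9MrQ^2/\Theta=144r\beta N,$$
and likewise for columns. Zero these rows and columns. The resulting $X'$ is a submatrix of $Y$ padded with zeros, so $\|X'\|_*\le3\sqrt{Mr}\,Q$. There are only finitely many choices of rows and columns, so we may let $Q$ decrease to $\|X_\Omega\|_F$. □

### 3.2 The hard matrix

Let $H=H_{N,k}$, let $\Xi$ be an $N\times N$ matrix of independent uniform signs, and let $b\ge1$. Define
$$A_{ij}=\begin{cases}b\,\Xi_{ij}&\text{if }(i,j)\in\Omega,\\ H_{ij}&\text{otherwise.}\end{cases} \tag{5}$$
Write $Gain(X)=\|A\|_{F_p}^p-Cost(X)$. If a rectangle $I\times J$ avoids $\Omega$, then $H_{I\times J}$ has rank at most $k$ and
$$Gain(H_{I\times J})=|I||J|. \tag{6}$$
For good strings, we can bound the gain even at much larger rank.

**Lemma 11.** *Suppose the strings are good, $r\ge k$, and $N\ge36kb^{2p-2}$. With probability $1-e^{-\Omega(N)}$ over $\Xi$, every $X$ of rank at most $r$ satisfies*
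$$Gain(X)\le pN^2\left(288\,r\beta b^p+\frac{49Mr}{k\,b^{p-2}}\right).$$

*Proof.* For fixed unit vectors $u,v$, Hoeffding's inequality gives $\Pr[|u^T\Xi_\Omega v|>3\sqrt N]\le2e^{-4.5N}$. Take a union bound over all pairs from a $1/4$-net of the sphere of size $9^N$. This shows that $\|\Xi_\Omega\|\le6\sqrt N$ with the stated probability. In that event, $b^{p-1}\|\Xi_\Omega\|\le N/\sqrt k$.

Let $Q=\|X_\Omega\|_F$, and take $X'$ from Lemma 10. By the convexity of $s\mapsto s^{p/2}$, all real $a,x$ satisfy
$$|a|^p-|a-x|^p\le\frac p2|a|^{p-2}(2ax-x^2).$$
So the gain on an entry with $A_{ij}=a$ and $X_{ij}=x$ is at most the following.

| | in $\Omega$ | outside $\Omega$ |
|---|---|---|
| kept in $X'$ | $pb^{p-2}ax-\frac p4b^{p-2}x^2$ | $pax$ |
| zeroed in $X'$ | $pb^p-\frac p4b^{p-2}x^2$ | $1$ |

The lower left bound uses $2ax-x^2/2\le2a^2$. The lower right bound holds because no entry gains more than $|a|^p$. At most $288r\beta N^2$ entries are zeroed. Writing $G=H-H_\Omega+b^{p-1}\Xi_\Omega$ and summing, we get
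$$Gain(X)\le288\,p\,r\beta b^pN^2+p\langle G,X'\rangle-\frac p4b^{p-2}Q^2.$$
By Lemma 10 and the assumption $r\ge k$,
$$\langle G,X'\rangle\le\frac{2N}{\sqrt k}\|X'\|_*+NQ\le7N\sqrt{Mr/k}\;Q.$$
Maximizing over $Q$ gives the lemma. □

### 3.3 The reduction

We obtain the strings by concatenating random clauses. This follows the use of conjunctions for bipartite clique in [Feige, 2002], and the randomized graph products of [Berman and Schnitger, 1992].

**Parameters.** We may assume $\delta<q$. Fix an integer $a\ge1$ such that $k\le\epsilon^{-a}$ for small $\epsilon$, and set
$$B=\lceil6/\delta\rceil,\qquad C=1024B(a+2).$$
Let $\varphi$ be a $K$-AND formula with $m$ variables and $m^C$ clauses, where $K$ is any constant and $m$ is large.

Put $\epsilon=m^{-B}$, and round $k=k(\epsilon)$ down to a power of two. Rounding only weakens (1), and we allow for it with a factor of two in the rank. Set
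$$M=2m,\qquad r=\lfloor2k\epsilon^{-q+\delta}\rfloor,\qquad\beta=\epsilon^2/r,\qquad b=\lfloor(16m^2\epsilon)^{-1/p}\rfloor.$$
Let $T$ be the least multiple of $K$, and then $N$ the least multiple of $k$, that satisfy (3).

We have $k\le r\le\epsilon^{-a-1}$. It follows that $T\le C\ln m+O(1)$ and $N=O(m^{B(3a+5)+1}\log m)$. Also $b^p\le1/\epsilon$. So for large $m$,
$$2^{-T/C}\ge\frac1m,\qquad NT=o(m^{C/2}),\qquad N\ge\frac{36k}{\epsilon^2}\ge36kb^{2p-2}. \tag{7}$$

**Construction.** Identify $[M]$ with the set of literals. For each row and each column, independently sample $T/K$ clauses of $\varphi$ with replacement. The string $x_i$ lists the literals in the clauses of row $i$. The string $y_j$ lists the *negations* of the literals in the clauses of column $j$. Define $A$ by (5). This takes time polynomial in $m$, and
$$\epsilon\|A\|_{F_p}^p\le\epsilon b^pN^2\le\frac{N^2}{16m^2}. \tag{8}$$

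**Lemma 12.** *Each of the following holds with probability $1-o(1)$.*

*(a) If $\varphi$ has value at least $2^{-K/C}$, then some matrix of rank at most $k$ has gain at least $N^2/(4m^2)$.*

*(b) If $\varphi$ is random, then every matrix of rank at most $r$ has gain $O(N^2/m^3)$.*

*Proof.* (a) Fix an optimal assignment. Let $I$ be the set of rows, and $J$ the set of columns, all of whose clauses it satisfies. By (7), each row and column qualifies independently with probability at least $2^{-T/C}\ge1/m$. So $|I|,|J|\ge N/(2m)$ with probability $1-o(1)$.

For $i\in I$ and $j\in J$, every literal in $x_i$ is true and every literal in $y_j$ is false. Hence $I\times J$ avoids $\Omega$, and (6) applies.

(b) By (7), with probability $1-o(1)$ no clause index is sampled twice. Conditioned on this, the strings are independent and uniform. Lemmas 8 and 11 then bound the gain by $O(N^2)$ times
$$r\beta b^p+\frac{Mr}{k\,b^{p-2}}\lesssim\epsilon+m\,\epsilon^{-q+\delta}(m^2\epsilon)^q\le\epsilon+m^3\epsilon^\delta\le2m^{-3}.\qquad\square$$

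*Proof of Theorem 2.* Suppose such an algorithm exists, and take the $K$ that the hypothesis provides for our $C$. Given $\varphi$, construct $A$ and run the algorithm. Accept if its output has rank at most $r$ and gain at least $N^2/(8m^2)$. It is enough to evaluate the gain within $\pm1$.

Suppose $\varphi$ has value at least $2^{-K/C}$. By Lemma 12(a), (1) and (8), with probability $2/3-o(1)$ the output has rank at most $r$ and gain at least $3N^2/(16m^2)$, and we accept. If $\varphi$ is random, Lemma 12(b) shows that we accept with probability $o(1)$. This contradicts the hypothesis. □

### 3.4 Unconditional result for sum-of-squares

A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[P^2]\ge0$ whenever $\deg P\le D/2$. For even $p$, the sum-of-squares relaxation minimizes $\tilde{\mathbb E}[Cost(uv^T)]$ over all such functionals. We use the following result.

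**Theorem 13** ([Kothari et al., 2017, Theorem 1.1])**.** *Let $1<\tau\le K$ be fixed. Suppose some $\tau$-wise uniform distribution on $\{0,1\}^K$ satisfies a given predicate with probability $\gamma$. Consider a random instance with $m$ variables and $\Delta m$ constraints, each applying the predicate to literals of $K$ distinct variables. With high probability there is a pseudo-expectation over $\{0,1\}^m$, of degree $\tilde\Omega(m/\Delta^{2/(\tau-1)})$, under which the fraction of satisfied constraints is at least $\gamma-o(1)$.*

We apply this to AND with $\tau=4C$ and $K\ge\tau$. Take a field of characteristic two whose size lies in $[K,2K)$. Evaluate a random polynomial of degree less than $\tau$ at $K$ distinct points, and keep one bit of each value. The resulting bits are $\tau$-wise uniform, and they are all zero with probability at least $(2K)^{-\tau}$. Reading zero as true, we get $\gamma\ge(2K)^{-\tau}$.

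In our random formulas, an $o(1)$ fraction of the clauses repeat a variable. We apply the theorem to the other clauses, since the omitted ones have nonnegative pseudo-expectation. Let $\mathrm{val}$ be the polynomial giving the fraction of satisfied clauses. With high probability, we obtain a pseudo-expectation of degree at least $m^{1/3}$ with
$$\tilde{\mathbb E}[\mathrm{val}]\ge(2K)^{-4C}-o(1). \tag{9}$$

*Proof of Theorem 4.* Use the construction of Section 3.3 with $k=1$ and a random $\varphi$. Take $K$ large enough that (9) is at least $2^{-K/C}$.

Let $u_i$ be the indicator that all clauses of row $i$ are satisfied, and define $v_j$ in the same way for column $j$. These are polynomials of degree at most $T$ in the assignment. Substituting them gives a pseudo-expectation in $(u,v)$ of degree at least $\lfloor m^{1/3}/T\rfloor\ge\epsilon^{-c}$, where $c=1/(4B)$. By (6), the identity
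$$Gain(uv^T)=\sum_{i,j}u_iv_j$$
holds for every Boolean assignment. It has degree $O(T)$, so it also holds under $\tilde{\mathbb E}$.

Now fix $\varphi$ and consider the sampling of clauses. The numbers $\tilde{\mathbb E}[u_iv_j]$ lie in $[0,1]$, and each has mean
$$\tilde{\mathbb E}[\mathrm{val}^{2T/K}]\ge\big(\tilde{\mathbb E}[\mathrm{val}]\big)^{2T/K}\ge2^{-2T/C}\ge m^{-2}.$$
The first inequality holds because an even power minus a tangent line is a nonnegative univariate polynomial, and hence a sum of squares.

Two of these numbers are independent unless they share a row or a column. So their average has variance at most $2/N=o(m^{-4})$. With probability $1-o(1)$, we therefore have $\Gamma\le\|A\|_{F_p}^p-N^2/(4m^2)$. Together with Lemma 12(b) and (8), this proves the theorem. □

## 4 Conclusion

For fixed $p>2$, a refitting step lowers the output rank of the greedy algorithm to $O(k/\epsilon^{1-2/p})$. Under the random AND hypothesis, no algorithm running in time polynomial in the input size and $1/\epsilon$ achieves a smaller exponent, even against a rank-one target. We leave open whether the same lower bound follows from a worst-case assumption.

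## References

[Alon et al., 2011] Alon, N., Arora, S., Manokaran, R., Moshkovitz, D., and Weinstein, O. Inapproximability of densest κ-subgraph from average case hardness. Manuscript.

[Anderson et al., 2025] Anderson, P., Bakshi, A., and Hopkins, S. B. Additive approximation schemes for low-dimensional embeddings. arXiv:2509.09652.

[Anderson et al., 2026] Anderson, P., Bakshi, A., and Hopkins, S. B. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.

[Ban et al., 2019] Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., and Woodruff, D. P. A PTAS for $\ell_p$-low rank approximation. *SODA*.

[Barak et al., 2011] Barak, B., Dvir, Z., Wigderson, A., and Yehudayoff, A. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*.

[Berman and Schnitger, 1992] Berman, P. and Schnitger, G. On the complexity of approximating the independent set problem. *Information and Computation*, 96.

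[Bhaskara et al., 2021] Bhaskara, A., Ruwanpathirana, A. K., and Wijewardena, M. Additive error guarantees for weighted low rank approximation. *ICML*.

[Chawin and Haviv, 2025] Chawin, D. and Haviv, I. New hardness results for low-rank matrix completion. arXiv:2506.18440.

[Chierichetti et al., 2017] Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R., and Woodruff, D. P. Algorithms for $\ell_p$ low-rank approximation. *ICML*.

[Daniely and Shalev-Shwartz, 2016] Daniely, A. and Shalev-Shwartz, S. Complexity theoretic limitations on learning DNF's. *COLT*.

[Feige, 2002] Feige, U. Relations between average case complexity and approximation complexity. *STOC*.

[Forster, 2002] Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

[Hardt et al., 2014] Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. Computational limits for matrix completion. *COLT*.

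[Kiefer and Wolfowitz, 1960] Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

[Kothari et al., 2017] Kothari, P. K., Mori, R., O'Donnell, R., and Witmer, D. Sum of squares lower bounds for refuting any CSP. *STOC*. arXiv:1701.04521.

[Nayak, 1999] Nayak, A. Optimal lower bounds for quantum automata and random access codes. *FOCS*.

[Nesterov, 1998] Nesterov, Y. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9.

[Powers and Størmer, 1970] Powers, R. T. and Størmer, E. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16.

[Shalev-Shwartz et al., 2011] Shalev-Shwartz, S., Gonen, A., and Shamir, O. Large-scale convex minimization with a low-rank constraint. *ICML*.

[Tropp, 2012] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

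[Woodruff and Yasuda, 2023] Woodruff, D. P. and Yasuda, T. New subset selection algorithms for low rank approximation: Offline and online. *STOC*. arXiv:2304.09217.
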